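# Exact Selection by Forward Additive Regression: A First-Step Criterion and Sharp Spectral Thresholds for Gaussian Copula Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when the first $p_0$ steps of forward additive regression (FAR) select exactly the $p_0$ relevant predictors. At the population level, when the relevant predictors are free of concurvity, this holds for every signal if the first step is correct for every signal with a uniform margin. We then study Gaussian copula designs whose latent correlation matrix, restricted to the relevant predictors and any one other, has eigenvalues in $[\tau_1,\tau_2]$. The number $\gamma=(1-\tau_1)(\tau_2-1)$ has two thresholds, each sharp among conditions valid for all $p_0$. If $\gamma<1/2$, population FAR is exact when each component is uncorrelated with its normal score, and a variant that deletes one direction from each block is exact for all bounded components. Both statements fail for $\gamma>1/2$. If $\gamma<1$, FAR inherits exactness from linear forward regression whenever the latter has a sufficient margin, depending only on $\gamma$. If $\gamma>1$, no margin suffices, and FAR can select every irrelevant predictor first. For fixed $p_0$, under standard smoothness, density, and moment conditions, the positive results yield selection consistency of the spline algorithms in ultrahigh dimensions.

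*Key words and phrases:* Additive models, exact recovery, forward regression, Gaussian copula, selection consistency.

## 1. Introduction

Additive models allow nonlinear effects when the predictors far outnumber the observations. The nonparametric independence screening (NIS) of Fan, Feng, and Song (2011) ranks the predictors by their marginal fits. It can therefore rank a proxy for a strong predictor above a weaker relevant one. Building on the forward regression (FR) of Wang (2009), Zhong, Duan, and Zhu (2020) proposed forward additive regression (FAR), which repeatedly adds the spline block that most reduces the residual sum of squares (RSS). Their main theorem states that the $p_0$ relevant predictors are covered within $p_0K_0$ steps, for a sufficiently large constant $K_0$.

Those authors also argue that FAR avoids irrelevant predictors that are correlated with relevant ones. Their theorem allows $p_0(K_0-1)$ false selections, so it does not address this point. We ask when FAR makes no false selection, and whether it is as safe as linear FR on the same predictors.

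The linear case is well understood. Tropp (2004) gave an exact recovery condition for orthogonal matching pursuit, and Soussen et al. (2013) proved that the same condition is necessary and sufficient for FR. If one knows only that the sparse eigenvalues lie in $[1-\delta,1+\delta]$, exact recovery by FR requires $\delta$ to be of order $p_0^{-1/2}$ or smaller (Wen, Wang, and Zhang, 2017).

Less is known for blocks of variables. Eldar, Kuppinger, and Bölcskei (2010) treated block matching pursuit, and Lu et al. (2022) gave sufficient coherence conditions for the block version of FR. For penalized additive models, Ravikumar et al. (2009) assumed incoherence of the basis expansions. Closest to our second question, Guo and Zhang (2022) proved that, under a Gaussian copula, passing from linear to additive functions leaves the extreme eigenvalues unchanged. To our knowledge, the corresponding question for exact recovery has not been studied.

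We obtain three population results. First, we extend the theorem of Soussen et al. (2013) to blocks of arbitrary dimension. Whether FAR is exact for all signals is decided, apart from a boundary case, by its first step.

Second, for Gaussian copulas we determine the worst possible recovery constant of the nonlinear part of the signal, given the eigenvalue range. Consequently, for bounded components, removing one direction from each block relaxes the requirement $\delta\lesssim p_0^{-1/2}$ to $\delta<1/\sqrt2$. No larger constant works for all $p_0$.

Third, we find the eigenvalue ranges in which a margin for linear FR carries over to FAR, uniformly in $p_0$. Unlike the eigenvalue conditions of Guo and Zhang (2022), exact recovery can fail to carry over even on well-conditioned designs.

Section 2 describes the algorithms, and Section 3 states the results. Section 4 applies them to the simulation designs of Zhong, Duan, and Zhu (2020). Section 5 concludes, and the proofs follow it.

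## 2. FAR and Detrended FAR

### 2.1 Model Setup

We observe $n$ independent copies of $(X_1,\dots,X_p,Y)$, where

$$Y=f+\varepsilon,\qquad f=\sum_{j\in\mathcal T}f_j(X_j),\qquad 1\le|\mathcal T|=p_0<p.$$

Each $f_j$ is nonzero, centered, and square integrable. We call such an $f$ a *signal*.

Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L_2$ inner product and norm. A subscript $n$ denotes their empirical versions, and $|\cdot|_1$ and $|\cdot|_2$ are vector norms. Let $H_j$ be the space of centered, square integrable functions of $X_j$. Let $H_{\mathcal S}$ be the closure of $\sum_{j\in\mathcal S}H_j$, and let $P_{\mathcal S}$ be the orthogonal projection onto it. The unexplained signal and the gain from adding $X_j$ are

$$e(\mathcal S)=\|f-P_{\mathcal S}f\|^2,\qquad \Delta_j(\mathcal S)=e(\mathcal S)-e(\mathcal S\cup\{j\}).$$

Thus $\Delta_j(\emptyset)=\|E(f\mid X_j)\|^2$ is the population utility of the NIS.

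The design has a *Gaussian copula* if its marginal distribution functions $F_j$ are continuous and the normal scores $Z_j=\Phi^{-1}\{F_j(X_j)\}$ are jointly Gaussian. Denote their correlation matrix by $\Sigma$. The orthonormal Hermite polynomials $h_q$ satisfy (Lancaster, 1957)

$$\langle h_q(Z_i),h_{q'}(Z_j)\rangle=\Sigma_{ij}^{\,q}\,1\{q=q'\}.\tag{1}$$

Hence the projections act separately on each Hermite degree, and every gain is a sum over degrees. Put

$$H_j^\circ=\{u\in H_j:\langle u,Z_j\rangle=0\}.$$

We call $f$ *trend-free* if $f_j\in H_j^\circ$ for every $j\in\mathcal T$. For example, a centered even function of a symmetrically distributed predictor belongs to $H_j^\circ$.

### 2.2 Algorithms

Let $\mathbb R+V_j$ be the $m_n$-dimensional space of splines in $X_j$, where $V_j$ consists of its centered elements.

**Algorithm 1 (FAR).**

*Step 1.* Set $\mathcal S^{(0)}=\emptyset$.

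*Step 2.* Given $\mathcal S^{(\ell-1)}$, regress $Y$ on an intercept and the blocks $V_i$, $i\in\mathcal S^{(\ell-1)}\cup\{j\}$, for each unselected $j$. Add a minimizer of the RSS to form $\mathcal S^{(\ell)}$, and repeat.

**Algorithm 2 (Detrended FAR, or DFAR).** Let $R_{ij}$ be the rank of $X_{ij}$ among $X_{1j},\dots,X_{nj}$, and put $\widehat Z_{ij}=\Phi^{-1}\{R_{ij}/(n+1)\}$. Run Algorithm 1 with the blocks

$$\widehat V_j=\{u\in V_j:\langle u,\widehat Z_j\rangle_n=0\}.$$

DFAR imposes one linear constraint on each block. Because $\sum_i\widehat Z_{ij}=0$, the constraint is unaffected by centering, and the margins need not be known.

*Population FAR* adds a maximizer of $\Delta_j(\mathcal S)$ at each step. *Population DFAR* does the same with $H_j^\circ$ in place of $H_j$, and we denote its quantities by $e^\circ$ and $\Delta_j^\circ$. An algorithm is *exact* for $f$ if $\mathcal S^{(p_0)}=\mathcal T$, however ties are broken.

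## 3. Theoretical Properties

We use two conditions on the design.

**(B1)** For some $\lambda>0$, we have $\|\sum_{j\in\mathcal T}u_j\|^2\ge\lambda\sum_{j\in\mathcal T}\|u_j\|^2$ for all $u_j\in H_j$.

**(B2)** The design has a Gaussian copula. For every $k\notin\mathcal T$, the submatrix of $\Sigma$ indexed by $\mathcal T\cup\{k\}$ has eigenvalues in $[\tau_1,\tau_2]$, where $0<\tau_1<1<\tau_2$ are fixed.

Condition (B1) excludes concurvity among the relevant predictors. Under (B2), the inequality in (B1) holds on each set $\mathcal T\cup\{k\}$, with $\lambda=\tau_1$ (Guo and Zhang, 2022, Corollary 2).

Define the worst ratio of irrelevant to relevant marginal signal,

$$\mu=\max_{k\notin\mathcal T}\ \sup_{0\ne g\in H_{\mathcal T}}\frac{\|P_kg\|}{\max_{j\in\mathcal T}\|P_jg\|}.\tag{2}$$

**Theorem 1. (First-Step Criterion)** *Suppose (B1) holds.*

*(i) If $\mu\le1$, then, for every signal and every $\mathcal S\subsetneq\mathcal T$,*

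$$\max_{k\notin\mathcal T}\Delta_k(\mathcal S)\le\mu^2\max_{j\in\mathcal T\setminus\mathcal S}\Delta_j(\mathcal S),$$

*and the maximum on the right is positive. In particular, if $\mu<1$, population FAR is exact for every signal.*

*(ii) If $\mu>1$, there is a signal for which population FAR first selects an irrelevant predictor.*

The proof applies to any family of closed subspaces of a Hilbert space. For the spaces $\mathrm{span}(Z_j)$, definition (2) gives the constant of Tropp (2004),

$$\theta=\max_{k\notin\mathcal T}|\Sigma_{\mathcal T\mathcal T}^{-1}\Sigma_{\mathcal Tk}|_1,$$

which governs linear FR on the normal scores. Let $\nu$ denote the constant (2) for the spaces $H_j^\circ$.

Condition (B2) cannot bound $\theta$ uniformly in $p_0$. Take independent relevant scores and one irrelevant score having correlation $\delta/\sqrt{p_0}$ with each. The eigenvalues lie in $[1-\delta,1+\delta]$, yet $\mu\ge\theta=\delta\sqrt{p_0}$. The nonlinear part behaves differently. Put

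$$\gamma=(1-\tau_1)(\tau_2-1).$$

**Theorem 2. (Threshold for the Nonlinear Signal)** *The supremum of $\nu$ over all $p$, all $\mathcal T$, and all designs satisfying (B2) is $\gamma/(1-\gamma)$ if $\gamma<1$, and is infinite otherwise.*

*(i) Suppose (B2) holds with $\gamma<1/2$. Then population FAR is exact for every trend-free signal, and population DFAR is exact for every signal with bounded components.*

*(ii) If $\gamma>1/2$, there are a design satisfying (B2) and a trend-free signal with bounded components for which both population algorithms first select an irrelevant predictor.*

For the interval $[1-\delta,1+\delta]$, we have $\gamma=\delta^2$, so the threshold is $\delta=1/\sqrt2$. A second threshold determines whether a margin for FR implies exactness of FAR.

**Theorem 3. (From FR to FAR)**

*(i) If (B2) holds with $\gamma<1$, then*

$$\theta^2\le\mu^2\le\theta^2+\Big(\frac{1+\gamma}{1-\gamma}\Big)^2\theta^4.$$

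*In particular, population FAR is exact for every signal if $\theta^2\le(1-\gamma)/2$.*

*(ii) Let $\gamma>1$, $\theta_0>0$, and $N\ge1$. There are a design satisfying (B2), with $\theta<\theta_0$ and $N$ irrelevant predictors, and a signal for which population FAR selects all $N$ irrelevant predictors first.*

In Theorems 2(ii) and 3(ii), the whole spectrum of $\Sigma$ lies in $[\tau_1,\tau_2]$. The margins can be taken uniform on $[0,1]$ and the components polynomial.

The upper bounds combine the cumulative coherence argument of Tropp (2004) with the decay of correlations in (1). That decay is also used to bound Gram matrices of neural networks (Oymak and Soltanolkotabi, 2020). The new ingredient in the lower bounds is a tree-indexed design on which every term of the resulting geometric series is asymptotically attained.

For the sample algorithms, we use the following version of the assumptions of Zhong, Duan, and Zhu (2020).

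**(A1)** Each $f_j$ has Hölder smoothness $d>1$. The splines have fixed degree at least $d-1$, quasi-uniform knots, and dimension $m_n\asymp n^{1/(2d+1)}$.

**(A2)** Each $X_j$ is supported on $[a,b]$, with a density bounded away from zero and infinity, uniformly in $j$ and $n$.

**(A3)** The set $\mathcal T$, the functions $f_j$, and the joint law of the relevant predictors do not depend on $n$.

**(A4)** The error has fixed variance $\sigma^2>0$. Given the predictors, it has mean zero, and the conditional expectation of $e^{|\varepsilon|}$ is bounded by a constant.

**(A5)** $\log p=O(n^{c_p})$, with $0<c_p<2d/(2d+1)$.

We also use their extended BIC (Chen and Chen, 2008),

$$\mathrm{BIC}(\mathcal S)=\log\frac{\mathrm{RSS}(\mathcal S)}{n-|\mathcal S|}+\frac{m_n|\mathcal S|}{n}\{\log n+2\log(pm_n)\}.$$

It is always computed with the unconstrained blocks $V_j$. Rather than minimizing it over the whole path, we let $\widehat{\mathcal S}$ be the first $\mathcal S^{(\ell)}$ with $\mathrm{BIC}(\mathcal S^{(\ell+1)})\ge\mathrm{BIC}(\mathcal S^{(\ell)})$.

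**Theorem 4. (Selection Consistency)** *Suppose (A1)–(A5) and one of the following hold:*

*(a) the algorithm is FAR, (B1) holds, and $\limsup_n\mu<1$;*

*(b) the algorithm is FAR, (B2) holds with $\gamma<1/2$, and $f$ is trend-free;*

*(c) the algorithm is DFAR, and (B2) holds with $\gamma<1/2$.*

*Then $P(\mathcal S^{(p_0)}=\widehat{\mathcal S}=\mathcal T)\to1$. Moreover, the examples in Theorems 2(ii) and 3(ii) can be chosen to satisfy (A1)–(A5), with the sample algorithms making the stated false selections with probability tending to one.*

## 4. Examples

The thresholds for $\gamma$ concern the worst design with a given eigenvalue range. Structured designs can have $\mu<1$ at much stronger correlations. To evaluate $\mu$, take $u\in H_k$ and write $P_{\mathcal T}u=\sum_{j\in\mathcal T}u_j$. Lemma 1 below shows that $\mu=\max_k\mu_k$, where

$$\mu_k=\sup\Big\{\sum_{j\in\mathcal T}\|u_j\|:u\in H_k,\ \|u\|=1\Big\}.\tag{3}$$

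**Example 1. (Noisy copies)** Suppose $X_k$ is conditionally independent of the other relevant predictors, given a relevant $X_j$. Then $P_{\mathcal T}u=E(u\mid X_j)$. Thus $\mu_k$ is the maximal correlation of $X_j$ and $X_k$, which is $|\Sigma_{jk}|$ in the Gaussian case.

**Example 2. (Autoregression)** Consider a Gaussian copula with $\Sigma_{ij}=\rho^{|i-j|}$, where $\rho=e^{-x}\in(0,1)$. Let $i<k<j$ be the relevant indices nearest to $k$. If there is none on one side, Example 1 applies. In degree $q$, the only nonzero regression coefficients are

$$\frac{\sinh\{qx(j-k)\}}{\sinh\{qx(j-i)\}}\qquad\text{and}\qquad\frac{\sinh\{qx(k-i)\}}{\sinh\{qx(j-i)\}}.$$

Both decrease in $q$, because $t\coth t$ is increasing. Therefore,

$$\mu_k=\frac{\rho^{k-i}+\rho^{j-k}}{1+\rho^{j-i}}\le\frac{2\rho}{1+\rho^2}<1.$$

**Example 3. (A common factor)** Suppose the predictors are independent and identically distributed given a latent variable, with pairwise maximal correlation $\rho<1$. For $i\ne j$, write $E\{u(X_i)\mid X_j\}=(Ru)(X_j)$. On centered functions, $0\preceq R\preceq\rho I$, so (B1) holds with $\lambda=1-\rho$. The normal equations give $u_j=\{I+(p_0-1)R\}^{-1}Ru$. Hence

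$$\mu\le\frac{p_0\rho}{1+(p_0-1)\rho}<1.$$

This includes $X_j=(W_j+U)/2$ with independent uniform summands. There $\rho\le1/2$, because $E\{u(X_j)\mid U\}$ and $E\{u(X_j)\mid W_j\}$ are projections onto orthogonal subspaces and have equal norms.

Every irrelevant predictor in the four simulation examples of Zhong, Duan, and Zhu (2020) falls under one of these cases. On each of their simulated designs, population FAR is therefore exact for every signal with the given support.

## 5. Conclusion

Under (B1), a uniform margin at the first step of population FAR persists until all relevant predictors are selected. Under (B2), the nonlinear part of the signal cannot by itself cause a false selection when $\gamma<1/2$, and a sufficient margin for linear FR protects FAR when $\gamma<1$. Neither threshold can be raised.

Our extremal designs have many relevant predictors, so the thresholds may be conservative for a given small $p_0$. We do not settle exactness at the two boundary values, and Theorem 4 keeps $p_0$ fixed. Detrending also discards signal: a linear effect of a uniform predictor retains only the fraction $1-3/\pi$ of its variance. We have not studied the finite-sample cost of this loss.

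## Supplementary Material: Technical Proofs

### S1. Proof of Theorem 1

**Lemma 1.** *Suppose (B1) holds. For $u\in H_k$, write $P_{\mathcal T}u=\sum_{j\in\mathcal T}u_j$ with $u_j\in H_j$. Then*

$$\max\Big\{\langle g,u\rangle:g\in H_{\mathcal T},\ \max_{j\in\mathcal T}\|P_jg\|\le1\Big\}=\sum_{j\in\mathcal T}\|u_j\|.$$

*Consequently, $\mu=\max_k\mu_k$, with $\mu_k$ as in (3).*

*Proof.* By (B1), the map $(u_j)\mapsto\sum_ju_j$ is an isomorphism from $\bigoplus_{j\in\mathcal T}H_j$ onto $H_{\mathcal T}$. Its adjoint $g\mapsto(P_jg)_{j\in\mathcal T}$ is therefore a bijection. For $g\in H_{\mathcal T}$, we have $\langle g,u\rangle=\sum_j\langle P_jg,u_j\rangle$. Maximize each term separately, and then take the supremum over unit vectors $u$. ∎

Fix $\mathcal S\subsetneq\mathcal T$. Write $\tilde u=u-P_{\mathcal S}u$ and $r=f-P_{\mathcal S}f$. Then

$$\Delta_j(\mathcal S)^{1/2}=\sup\{\langle r,u\rangle:u\in H_j,\ \|\tilde u\|\le1\}.\tag{4}$$

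Let $\Delta^*=\max_{j\in\mathcal T\setminus\mathcal S}\Delta_j(\mathcal S)$. By (B1), $r\ne0$. Since $\|r\|^2=\sum_{j\in\mathcal T\setminus\mathcal S}\langle r,f_j\rangle$, it follows that $\Delta^*>0$.

Take $k\notin\mathcal T$ and $u\in H_k$. Because $r\in H_{\mathcal T}$ and $r\perp H_{\mathcal S}$,

$$\langle r,u\rangle=\sum_{j\in\mathcal T\setminus\mathcal S}\langle r,u_j\rangle\le(\Delta^*)^{1/2}\sum_{j\in\mathcal T}\|\tilde u_j\|.\tag{5}$$

The planar vector $(\|\tilde u_j\|,\|P_{\mathcal S}u_j\|)$ has length $\|u_j\|$. The triangle inequality in $\mathbb R^2$ and Lemma 1 give

$$\Big(\sum_j\|\tilde u_j\|\Big)^2+\Big(\sum_j\|P_{\mathcal S}u_j\|\Big)^2\le\Big(\sum_j\|u_j\|\Big)^2\le\mu^2\|u\|^2.$$

Also, $P_{\mathcal S}u=\sum_jP_{\mathcal S}u_j$. Thus, when $\mu\le1$,

$$\Big(\sum_j\|\tilde u_j\|\Big)^2\le\mu^2\|u\|^2-\|P_{\mathcal S}u\|^2\le\mu^2\|\tilde u\|^2.$$

Together with (4) and (5), this yields $\Delta_k(\mathcal S)\le\mu^2\Delta^*$. Induction on the steps proves (i).

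If $\mu>1$, some $g\in H_{\mathcal T}$ and $k\notin\mathcal T$ satisfy $\|P_kg\|>\max_{j\in\mathcal T}\|P_jg\|$. A small perturbation makes every component of $g$ nonzero and preserves this inequality. This proves (ii). ∎

### S2. Upper Bounds in Theorems 2 and 3

Let $\Gamma$ be the submatrix of $\Sigma$ on $\mathcal T\cup\{k\}$. The matrix $(\tau_2I-\Gamma)(\Gamma-\tau_1I)$ is positive semidefinite. Its diagonal entries give the following instance of the inequality of Bhatia and Davis (2000):

$$\sum_{j\ne i}\Gamma_{ij}^2\le\tau_1+\tau_2-\tau_1\tau_2-1=\gamma.\tag{6}$$

Let $u\in H_k^\circ$ have norm one. By (1), each $u_j$ lies in $H_j^\circ$, and $\|P_jv\|\le\Sigma_{ij}^2\|v\|$ for $v\in H_i^\circ$. The normal equations are

$$u_j=P_ju-\sum_{i\in\mathcal T\setminus\{j\}}P_ju_i,\qquad j\in\mathcal T.$$

Taking norms, summing, and using (6), we obtain $\sum_j\|u_j\|\le|\Sigma_{\mathcal Tk}|_2^2+\gamma\sum_j\|u_j\|$. For $\gamma<1$, Lemma 1 applied to the spaces $H_j^\circ$ now gives

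$$\nu\le\max_{k\notin\mathcal T}\frac{|\Sigma_{\mathcal Tk}|_2^2}{1-\gamma}\le\frac{\gamma}{1-\gamma}.\tag{7}$$

If $\gamma<1/2$, then $\nu<1$. For a trend-free signal, (1) gives $\Delta_j=\Delta_j^\circ$, so Theorem 1 for the spaces $H_j^\circ$ shows that FAR is exact. For any signal, the gains of DFAR are unchanged when each $f_j$ is replaced by $f_j-\langle f_j,Z_j\rangle Z_j$. This function is nonzero when $f_j$ is bounded and nonzero. Theorem 2(i) follows.

For Theorem 3(i), split $u\in H_k$ into its linear and trend-free parts. Formula (3) and the Cauchy–Schwarz inequality give $\theta^2\le\mu^2\le\theta^2+\nu^2$.

The vector $\Sigma_{\mathcal Tk}$ is a combination of the columns of $\Sigma_{\mathcal T\mathcal T}$, with coefficients of $\ell_1$ norm at most $\theta$. By (6), each column has squared length at most $1+\gamma$. Hence (7) gives $\nu\le\theta^2(1+\gamma)/(1-\gamma)$, which proves the stated inequality. If $\theta^2\le(1-\gamma)/2$, then $\mu^2\le(3+\gamma^2)/4<1$. ∎

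### S3. Lower Bound in Theorem 2

Choose $\tau_1<t_1<1<t_2<\tau_2$, and put $c=(1-t_1)(t_2-1)$. The number $c$ can be arbitrarily close to $\gamma$.

Index the coordinates by the vertices of a $D$-ary tree of depth $L$, with root $0$ and coordinate vectors $\mathbf e_v$. We let $D\to\infty$ with $L$, $t_1$, and $t_2$ fixed. All remainder bounds are uniform in the vertex.

*Step 1: The design.* Define $W\mathbf e_v=D^{-1/2}\sum_w\mathbf e_w$, where the sum runs over the children of $v$ and is zero at a leaf. Then $W^{\mathrm T}W$ is the projection onto the non-leaf coordinates. The projection $Q=I-WW^{\mathrm T}$ preserves each level of the tree, so it commutes with $W^{\mathrm T}W$. Moreover, $QW=0$. Therefore, $J=WQ$ is a partial isometry with $J^2=0$. Set

$$M=I+\sqrt c\,(J+J^{\mathrm T})+(t_1+t_2-2)JJ^{\mathrm T}.$$

Let $\{x_i\}$ be an orthonormal basis of the range of $J^{\mathrm T}$. The vectors $x_i$ and $Jx_i$ together form an orthonormal system. On each plane $\mathrm{span}(x_i,Jx_i)$, the matrix $M$ acts as

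$$\begin{pmatrix}1&\sqrt c\\ \sqrt c&t_1+t_2-1\end{pmatrix},$$

which has eigenvalues $t_1$ and $t_2$. On the orthogonal complement of these planes, $M$ is the identity.

Since $|W^{\mathrm T}\mathbf e_v|_2\le D^{-1/2}$, both $|J^{\mathrm T}\mathbf e_v|_2$ and $|(J-W)\mathbf e_v|_2$ are at most $D^{-1/2}$. Thus,

$$|M\mathbf e_v-\mathbf e_v-\sqrt c\,W\mathbf e_v|_2=O(D^{-1/2}).\tag{8}$$

In particular, $M_{vv}=1+O(D^{-1/2})$. Let $\Sigma$ be $M$ rescaled to have unit diagonal. Then $\Sigma-M$ has spectral norm $O(D^{-1/2})$. It follows that (8) also holds for $\Sigma$, and that the spectrum of $\Sigma$ lies in $[\tau_1,\tau_2]$ for large $D$. Take $Z\sim N(0,\Sigma)$ and $X_v=\Phi(Z_v)$, and let $\mathcal T$ consist of all vertices except the root.

*Step 2: Regression in degree two.* By (1), the variables $\xi_v=h_2(Z_v)$ have Gram matrix $G=(\Sigma_{vw}^2)$. Let $A$ be the entrywise square of $W$, so that $A\mathbf e_v$ is the uniform distribution on the children of a non-leaf $v$. The inequality $\sum_i|x_i^2-y_i^2|\le|x-y|_2|x+y|_2$ and (8) give

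$$G=I+cA+O(D^{-1/2})\tag{9}$$

in the $\ell_1\to\ell_1$ operator norm. Because $A^{L+1}=0$, the inverse of $I+cA$ on $\mathbb R^{\mathcal T}$ has norm at most $\sum_{i=0}^Lc^i$, whatever the value of $D$. Consequently, in $\ell_1$ norm,

$$\beta:=G_{\mathcal T\mathcal T}^{-1}G_{\mathcal T0}=y+O(D^{-1/2}),\qquad y=\sum_{i=1}^L(-1)^{i-1}c^iA^i\mathbf e_0.$$

The vectors $A^i\mathbf e_0$ are probability vectors on different levels, so $|y|_1=\sum_{i=1}^Lc^i$. By Lemma 1, $\nu\ge|\beta|_1$. Let $D\to\infty$, then $c\uparrow\gamma$, and then $L\to\infty$. The supremum of $\nu$ is at least $\sum_{i\ge1}\gamma^i$. With (7), this proves the first assertion of Theorem 2.

*Step 3: The signal.* If $\gamma>1/2$, choose the parameters so that $|\beta|_1>1$. Lemma 1 for the spaces $\mathrm{span}(\xi_v)$ gives $g=\sum_{j\in\mathcal T}b_j\xi_j$ with

$$|\langle g,\xi_j\rangle|\le1\quad(j\in\mathcal T),\qquad\langle g,\xi_0\rangle=|\beta|_1.$$

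Only degree two contributes to the gains of $g$. Hence the root has strictly the largest initial gain, for both FAR and DFAR.

Finally, approximate each $b_j\xi_j$ in $L_2$ by a nonzero centered polynomial in $X_j$ that is symmetric about $1/2$. Such polynomials are bounded and trend-free. Gains are continuous in the signal, so the strict inequalities persist. ∎

### S4. Proof of Theorem 3(ii)

Use the design of S3 with $c\ge1$. Let $U,U_1,\dots,U_N$ be independent standard normal variables, independent of $Z$. Remove the root from the list of predictors, and introduce

$$Z_\pm=\frac{Z_0\pm U}{\sqrt2},\qquad Z_{k_i}=\epsilon Z_0+\sqrt{1-\epsilon^2}\,U_i\quad(1\le i\le N).$$

The relevant set is $\mathcal T'=\mathcal T\cup\{+,-\}$, and $k_1,\dots,k_N$ are irrelevant. Since $Z_0=(Z_++Z_-)/\sqrt2$, we have $\theta=\sqrt2\,\epsilon$.

The correlation matrix on $\mathcal T'$ is an orthogonal conjugate of $\mathrm{diag}(\Sigma,1)$. The full correlation matrix differs from the direct sum of this matrix and $I_N$ by at most $\tau_2\sqrt N\epsilon+N\epsilon^2$ in spectral norm. Fix $\epsilon>0$ such that

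$$\sqrt2\,\epsilon<\theta_0,\qquad N\epsilon^2\le0.1,\qquad \tau_2\sqrt N\epsilon+N\epsilon^2<\min(t_1-\tau_1,\ \tau_2-t_2).$$

For every $L$ and all sufficiently large $D$, the whole spectrum then lies in $[\tau_1,\tau_2]$.

Let $G'$ be the Gram matrix of the new variables $\xi_j=h_2(Z_j)$. By (9), up to errors $O(D^{-1/2})$ in the $\ell_1$ norms,

$$G'_{\mathcal T'\mathcal T'}=I+cA',\qquad G'_{\mathcal T'k_i}=\epsilon^2\Big(\frac{\mathbf e_++\mathbf e_-}{2}+cA\mathbf e_0\Big).$$

Here, $A'$ agrees with $A$ on $\mathbb R^{\mathcal T}$, and $A'\mathbf e_\pm=A\mathbf e_0/2$. Since $(I+cA)y=cA\mathbf e_0$, the argument of S3 gives

$$(G'_{\mathcal T'\mathcal T'})^{-1}G'_{\mathcal T'k_i}=\frac{\epsilon^2}{2}(\mathbf e_++\mathbf e_-+y)+O(D^{-1/2}).$$

The left side does not depend on $i$. Denote its $\ell_1$ norm by $B$. Because $|y|_1\ge L$, we can choose $L$, and then $D$, so that $B\ge10$. Lemma 1 gives $g\in\mathrm{span}\{\xi_j:j\in\mathcal T'\}$ with

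$$|\langle g,\xi_j\rangle|\le1\quad(j\in\mathcal T'),\qquad\langle g,\xi_{k_i}\rangle=B\quad(1\le i\le N).$$

Let $\mathcal S$ be any proper subset of the irrelevant indices. Distinct irrelevant variables $\xi_k$ have inner product $\epsilon^4$. Thus $P_{\mathcal S}g=s\sum_{k\in\mathcal S}\xi_k$ for some $0\le s\le B$. For $k\in\mathcal S$ and $j\notin\mathcal S$, we have $0\le\langle\xi_k,\xi_j\rangle\le\epsilon^2$. Therefore,

$$|\langle P_{\mathcal S}g,\xi_j\rangle|\le0.1B,\qquad\|P_{\mathcal S}\xi_j\|^2\le\frac{N\epsilon^4}{1-\epsilon^4}\le\frac12.$$

By (4), every unselected irrelevant predictor has gain at least $(0.9B)^2$. Every relevant predictor has gain at most $2(1+0.1B)^2\le0.08B^2$. Hence FAR selects all $N$ irrelevant predictors first. These finitely many strict inequalities survive the polynomial approximation in S3. ∎

### S5. Proof of Theorem 4

Write $m=m_n$ and $\eta_n=\{m\log(pn)/n\}^{1/2}$, which tends to zero by (A1) and (A5). The constants $C$ and $C'$ do not depend on $n$, $j$, or $k$. We use two standard properties of splines (de Boor, 2001). Under (A2), $\|u\|_\infty^2\le Cm\|u\|^2$ on $\mathbb R+V_j$. Under (A1), some $f^*\in\mathbb R+V_{\mathcal T}$ satisfies $\|f-f^*\|_\infty\le Cm^{-d}$, where $V_{\mathcal S}=\sum_{j\in\mathcal S}V_j$.

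*Step 1: Conditioning.* For large $n$, the inequality in (B1) holds on every $\mathcal T\cup\{k\}$, with a common positive constant. This was noted above under (B2). In case (a), Lemma 1 gives $\|P_{\mathcal T}u\|\le\mu\|u\|$ for $u\in H_k$. For $g\in H_{\mathcal T}$, we then have

$$\|g+u\|^2\ge(1-\mu^2)\|u\|^2,\qquad\|g\|\le\|g+u\|+\|u\|,$$

and the assertion follows from (B1).

*Step 2: Concentration.* Let $\psi_j$ be a vector of orthonormal basis functions for $\mathbb R+V_j$, so that $|\psi_j|_2^2\le Cm$. The centered matrices $\psi_j\psi_k^{\mathrm T}$ have norm and matrix variances at most $Cm$. By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6), their sample mean has norm greater than $t\le1$ with probability at most $2m\exp\{-nt^2/(Cm)\}$.

For each coordinate $\psi$ of $\psi_j$, (A4) gives $E|\varepsilon\psi|^s\le s!\,C^sm^{(s-2)/2}$ for integers $s\ge2$. The scalar Bernstein inequality therefore applies to $\langle\varepsilon,\psi\rangle_n$. Union bounds show that, with probability tending to one,

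$$|\langle u,v\rangle_n-\langle u,v\rangle|\le C\eta_n\|u\|\|v\|,\qquad|\langle\varepsilon,u\rangle_n|\le C\eta_n\|u\|,\tag{10}$$

for all $j,k$, all $u\in\mathbb R+V_j$, and all $v\in\mathbb R+V_k$. By Step 1, (10) extends to all $u,v\in\mathbb R+V_{\mathcal T\cup\{k\}}$. Also, $\|\varepsilon\|_n^2\to\sigma^2$ in probability.

Expanding $Y-u=\varepsilon+(f^*-u)+(f-f^*)$ now gives, uniformly over these spaces,

$$\big|\|Y-u\|_n^2-\sigma^2-\|f-u\|^2\big|\le o_p(1)\,(1+\|f-u\|^2).$$

Let $\widehat V_j$ denote the blocks used by the algorithm, so that $\widehat V_j=V_j$ for FAR. Minimizing over $u$ yields

$$n^{-1}\mathrm{RSS}(\mathcal S)=\sigma^2+\mathrm{dist}(f,\widehat V_{\mathcal S})^2+o_p(1),\tag{11}$$

uniformly in $k$ and $\mathcal S\subseteq\mathcal T\cup\{k\}$. The preceding bound is uniform in $u$, so the blocks may depend on the data.

*Step 3: The estimated constraint.* We show that, uniformly in $j$ and $u\in V_j$,

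$$|\langle u,\widehat Z_j\rangle_n-\langle u,Z_j\rangle|\le o_p(1)\|u\|.\tag{12}$$

Let $[\cdot]_K$ denote truncation to $[-K,K]$, and put $\zeta_K=\|Z_j-[Z_j]_K\|$. For fixed $K$, the function $[\Phi^{-1}]_K$ is Lipschitz. By (A2), there are splines $z_j$ with $\max_j\|[Z_j]_K-z_j\|_\infty\to0$.

The Dvoretzky–Kiefer–Wolfowitz inequality and $\log p=o(n)$ give $\max_j\|[\widehat Z_j]_K-[Z_j]_K\|_n=o_p(1)$. In addition, $\|\widehat Z_j-[\widehat Z_j]_K\|_n^2$ is a deterministic Riemann sum converging to $\zeta_K^2$. Consequently,

$$\max_j\|\widehat Z_j-z_j\|_n\le\zeta_K+o_p(1),\qquad\max_j\|Z_j-z_j\|\le\zeta_K+o(1).$$

Apply (10) to $u$ and $z_j$. The left side of (12) is then at most $\{2\zeta_K+o_p(1)\}\|u\|$. Letting $K\to\infty$ proves (12).

*Step 4: The path.* Let $e^*=e$ for FAR and $e^*=e^\circ$ for DFAR. We claim that

$$\mathrm{dist}(f,\widehat V_{\mathcal S})^2\ge e^*(\mathcal S)-o_p(1)\tag{13}$$

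uniformly over the sets in (11), and that the left side converges in probability to $e^*(\mathcal S)$ when $\mathcal S\subseteq\mathcal T$.

For FAR, this follows from $V_j\subset H_j$, from (A3), and from the approximation of fixed $L_2$ functions by splines.

For DFAR, Step 1 bounds the components $u_j$ of the projection of $f$ onto $\widehat V_{\mathcal S}$. By (12), subtracting $\sum_j\langle u_j,Z_j\rangle Z_j$ moves this projection by $o_p(1)$ into $\sum_{j\in\mathcal S}H_j^\circ$. This proves (13). For the convergence, fix $j\in\mathcal T$ and $g\in H_j^\circ$. Choose $u_n,z_n\in V_j$ converging to $g$ and $Z_j$, respectively. By (12), the function

$$u_n-\frac{\langle u_n,\widehat Z_j\rangle_n}{\langle z_n,\widehat Z_j\rangle_n}\,z_n\in\widehat V_j$$

converges to $g$ in probability. Applying this to the components of the population projection proves the claim.

For each $\mathcal S\subsetneq\mathcal T$, Theorem 1 and S2 show that

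$$\min_{k\notin\mathcal T}e^*(\mathcal S\cup\{k\})-\min_{j\in\mathcal T\setminus\mathcal S}e^*(\mathcal S\cup\{j\})$$

is bounded below by a positive constant for large $n$. There are finitely many such $\mathcal S$. Hence, with probability tending to one, each of the first $p_0$ steps selects a relevant predictor of maximal population gain.

In the examples of S3 and S4, the whole design is fixed and has spectrum in $[\tau_1,\tau_2]$. Add independent standard normal errors. The same argument then gives $n^{-1}\mathrm{RSS}(\mathcal S)\to\sigma^2+e^*(\mathcal S)$ in probability for every $\mathcal S$. The strict inequalities in those examples prove the last assertion of the theorem.

*Step 5: Stopping.* From now on, the RSS uses the unconstrained blocks. Each of the first $p_0$ selections has positive unconstrained population gain, because $\Delta_j\ge\Delta_j^\circ$ under (B2). By (11), $\log\mathrm{RSS}$ decreases by an amount bounded away from zero at these steps. The other changes in the BIC tend to zero, so the rule does not stop early.

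Let $\mathbf H_k$ be the sample projection matrix for $\mathcal T\cup\{k\}$, and let $\boldsymbol\varepsilon$ be the error vector. Since $f^*\in\mathbb R+V_{\mathcal T}$,

$$\mathrm{RSS}(\mathcal T)-\mathrm{RSS}(\mathcal T\cup\{k\})\le2|\mathbf H_k\boldsymbol\varepsilon|_2^2+Cnm^{-2d}.$$

By Step 1 and the first inequality in (10), every unit vector $v$ in the range of $\mathbf H_k$ has entries bounded by $C\sqrt{m/n}$. Conditionally on the predictors, Bernstein's inequality gives

$$P(|v^{\mathrm T}\boldsymbol\varepsilon|>x)\le2\exp\{-\min(x^2,x\sqrt{n/m})/C\}.$$

Take $x^2=C'(m+\log p)$ with $C'$ large, and note that $m(m+\log p)=o(n)$. A union bound over $k$, and over $1/2$-nets of size at most $5^{(p_0+1)m}$, gives $\max_k|\mathbf H_k\boldsymbol\varepsilon|_2^2=O_p(m+\log p)$.

Finally, $nm^{-2d}=O(m)$ and $n^{-1}\mathrm{RSS}(\mathcal T)\to\sigma^2$ in probability. Step $p_0+1$ therefore lowers $\log\mathrm{RSS}$ by $O_p\{(m+\log p)/n\}$. This is of smaller order than the increase in the penalty, which is at least $m\log(pn)/n$. Hence $\widehat{\mathcal S}=\mathcal T$ with probability tending to one. ∎
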